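# The Length and Breadth of Reasons in Conditional Doxastic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Renne, and Smets based their justification logic $\mathsf{JCDL}$ on an axiomatization of Conditional Doxastic Logic $\mathsf{CDL}$ designed to expose individual steps of reasoning. We ask how much reasoning its principles still compress. Let $\mathsf R$ be $\mathsf{CDL}$ without introspection, and let $\mathsf P$ be $\mathsf R$ with Rational Monotonicity weakened to Cautious Monotonicity. We give theorems of size $N$ whose $\mathsf P$-derivations need $2^{\Omega(N)}$ lines. They belong to a positive fragment on which $\mathsf P$ and $\mathsf{CDL}$ agree, yet restoring either Rational Monotonicity or introspection gives them derivations of polynomial size. We also count the hypothetical revisions that a derivation must compare. For theorems without nested beliefs that mention $n$ revisions, the worst case is $2^{\Theta(n)}$ in $\mathsf P$, $\Theta(n^3)$ in $\mathsf R$, and $\Theta(n)$ in $\mathsf{CDL}$. The same counts hold for $\mathsf{JCDL}$-terms built from the corresponding axioms.

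## 1 Introduction

*Justified Conditional Doxastic Logic* $\mathsf{JCDL}$ is the reason-explicit counterpart, due to Baltag, Renne, and Smets [4], of the logic $\mathsf{CDL}$ of conditional belief [5, 8]. The $\mathsf{CDL}$-formula $B^\psi\varphi$ says that an AGM revision [3] by $\psi$ would lead the agent to believe $\varphi$. In $\mathsf{JCDL}$ one writes $t:^\psi\varphi$, and the term $t$ records why.

Because terms should follow the agent's reasoning step by step, these authors first discard three of Board's principles, (IEa), (IEb), and (LE), for doing too much at once. They leave their criterion informal [4, §3.3]. One natural criterion is the length of derivations. By this measure the discarded principles are harmless, since the proofs in [4] replace each use of them by a fixed number of steps. What about the principles that were kept?

We show that Rational Monotonicity, in the absence of introspection, shortens derivations exponentially, even within a fragment to which it adds no theorems. Introspection does the same in the absence of Rational Monotonicity. The cause is that a derivation may have to compare many revisions that its conclusion never mentions. We call the number of revisions compared the *breadth* of the derivation. For theorems without nested beliefs that mention $n$ revisions, the worst-case breadth is as follows.

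| | Without introspection | With introspection |
|---|---|---|
| Cautious Monotonicity | $2^{\Theta(n)}$ | $\Theta(n)$ |
| Rational Monotonicity | $\Theta(n^3)$ | $\Theta(n)$ |

The closest earlier work is Hrubeš's lower bound for modal Hilbert systems [11], which comes with speed-ups between modal logics, and its extensions by Jeřábek [13] and Jalali [12]. These bounds rest on monotone circuit complexity and have the form $2^{N^\varepsilon}$ with $\varepsilon<1$, where $N$ is the size of the theorem. Akbar Tabatabai [2] obtains gaps between substructural logics and their extensions by disjoining such a hard theorem with a formula that only the extension proves. Our bound is $2^{\Omega(N)}$, uses no circuit complexity, and holds in a fragment on which the theories agree. We know of no earlier separation in proof length between preferential and rational reasoning.

## 2 Selection models

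**Definition 2.1 (Selection models).** A *selection model* $(W,g)$ consists of a nonempty finite set $W$ of worlds, each carrying a propositional valuation, and a map $g:\wp(W)\to\wp(W)$. We require that $g(A)\subseteq A$, and that $g(A)\neq\emptyset$ whenever $A\ne\emptyset$. For $A'\subseteq A$, consider the following properties:

- (i) $g(A)\cap A'\subseteq g(A')$;
- (c) if $g(A)\subseteq A'$, then $g(A')\subseteq g(A)$;
- (r) if $g(A)\cap A'\neq\emptyset$, then $g(A')\subseteq g(A)$.

We call $g$ *cautious on* a family $\mathcal A\subseteq\wp(W)$ if (i) and (c) hold for all $A'\subseteq A$ in $\mathcal A$. It is *rational on* $\mathcal A$ if (i) and (r) do. When no family is named, $\mathcal A=\wp(W)$.

Think of $g(A)$ as the set of worlds the agent regards as possible after revising by $A$. The three properties are standard in choice theory; see [17].

A *plausibility model* will here be a nonempty finite set of worlds with a total preorder, lower worlds being more plausible. It gives the rational selection model $g=\min$. For several total preorders on $W$, the map $g(A)=\bigcup_i\min_i A$ is cautious. Indeed, (i) is immediate, and $g(A)\subseteq A'\subseteq A$ implies $\min_iA'=\min_iA$ for each $i$.

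## 3 Conditional Doxastic Logic

### 3.1 Language and semantics

**Definition 3.1 (Language, truth).** Formulas are given by
$$\varphi::=\bot\mid p\mid(\varphi\to\varphi)\mid B^\varphi\varphi,$$
with the usual abbreviations. In a selection model, $B^\psi\varphi$ is true at a world iff $g([\![\psi]\!])\subseteq[\![\varphi]\!]$, where $[\![\cdot]\!]$ denotes the truth set. A formula is *valid* if it is true throughout every plausibility model.

- The *conditions* of $\theta$ are the formulas $\psi$ for which some $B^\psi\varphi$ is a subformula of $\theta$.
- A formula is *flat* if $\psi$ and $\varphi$ are propositional in each of its subformulas $B^\psi\varphi$.
- A flat formula is *positive* if it has the form $H\to B^\psi\varphi$, where $H$ is built from belief formulas by $\land$ and $\lor$.

*Size* is the number of symbols, with each letter counted as one symbol.

### 3.2 The theory $\mathsf{CDL}$ and three subtheories

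| | |
|---|---|
| (CL) | a fixed finite complete set of classical schemes |
| (K) | $B^\psi(\varphi\to\chi)\to(B^\psi\varphi\to B^\psi\chi)$ |
| (Succ) | $B^\psi\psi$ |
| (WCon) | $B^\psi\bot\to\lnot\psi$ |
| (KM) | $B^\psi\bot\to B^{\psi\land\varphi}\bot$ |
| (Inc) | $B^{\psi\land\varphi}\chi\to B^\psi(\varphi\to\chi)$ |
| (Comm) | $B^{\psi\land\varphi}\chi\to B^{\varphi\land\psi}\chi$ |
| (CM) | $B^\psi\varphi\to(B^\psi\chi\to B^{\psi\land\varphi}\chi)$ |
| (RM) | $\lnot B^\psi\lnot\varphi\to(B^\psi\chi\to B^{\psi\land\varphi}\chi)$ |
| (PI) | $B^\psi\chi\to B^\varphi B^\psi\chi$ |
| (NI) | $\lnot B^\psi\chi\to B^\varphi\lnot B^\psi\chi$ |
| (MP) | from $\varphi\to\chi$ and $\varphi$ infer $\chi$ |
| (MN) | from $\varphi$ infer $B^\psi\varphi$ |

*Table 1: Schemes and rules, named as in [4].*

**Definition 3.2 (The four theories).** Each theory has the first seven entries of Table 1 and both rules. In addition:

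- $\mathsf P$ has Cautious Monotonicity (CM);
- $\mathsf R$ has Rational Monotonicity (RM);
- $\mathsf P^+$ has (CM), (PI), and (NI);
- $\mathsf{CDL}$ has (RM), (PI), and (NI).

We call $\mathsf P$ and $\mathsf P^+$ *cautious*, $\mathsf R$ and $\mathsf{CDL}$ *rational*, and $\mathsf P^+$ and $\mathsf{CDL}$ *introspective*.

The last theory is exactly that of [4]. The first two are Hilbert-style versions of preferential logic [10, 14] and rational logic [15], with (WCon) added. By the proof of [4, Theorem 3.11], $\mathsf R$ derives (CM), and $\mathsf P$ derives the rule (LE) for replacing a condition by a provably equivalent one.

The theory $\mathsf P^+$ is sound for cautious selection models, and $\mathsf{CDL}$ is sound for rational ones. Properties (i), (c), and (r) give (Inc), (CM), and (RM) respectively, and the other principles hold in every selection model.

**Theorem 3.3 (Conservativity; essentially [15]).** Every valid flat formula is an $\mathsf R$-theorem. Every valid positive formula is a $\mathsf P$-theorem.

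*Proof.* See the appendix. ∎

### 3.3 Length and breadth

**Definition 3.4 (Length, breadth).** We regard each line of a derivation $\pi$ as labelled by its justification. The *length* of $\pi$ is its number of lines. The *revision axioms* are (KM), (Inc), (Comm), (CM), and (RM). Each *displays* two conditions: $\psi\land\varphi$ and $\varphi\land\psi$ for (Comm), and $\psi$ and $\psi\land\varphi$ for the others. Let $\mathrm{rev}(\pi)$ be the set of formulas displayed by the revision axioms in $\pi$. The *breadth* of $\pi$ is $|\mathrm{rev}(\pi)|$.

Breadth is at most twice the length. It charges nothing for classical reasoning or for reasoning inside one belief state. Our lower bounds therefore persist if all tautologies are admitted as axioms. They also allow derivations of flat formulas to pass through arbitrarily nested ones.

## 4 The length of derivations

**Definition 4.1 (Expanders, the formulas $\theta_G$).** Let $G=(V,E)$ be a $3$-regular graph with $m$ vertices. For $U\subseteq V$, let $\partial U$ consist of the members of $U$ that have a neighbor outside $U$. Call $G$ a *$\delta$-expander* if $|\partial U|\ge\delta|U|$ whenever $|U|\le m/2$.

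Fix $o\in V$ and pairwise disjoint sets $\Pi_v$ of letters, with $\Pi_o=\{q\}$ and $|\Pi_v|=2$ for $v\ne o$. If $v$ has neighbors $u_1,u_2,u_3$ and $x\in\Pi_v$, put
$$L_x:=\bigwedge_{y_1\in\Pi_{u_1},\ y_2\in\Pi_{u_2},\ y_3\in\Pi_{u_3}}B^{x\lor y_1\lor y_2\lor y_3}\lnot x .$$
Then define
$$H_G:=\bigwedge_{v\in V}\bigvee_{x\in\Pi_v}L_x,\qquad\theta_G:=H_G\to B^q\bot .$$
A *transversal* is a set consisting of exactly one letter from each $\Pi_v$.

The formula $\theta_G$ is positive, has size $\Theta(m)$, and has at most $16m+1$ conditions. Its hypothesis supplies a transversal in which the agent rejects each letter when it is offered together with its neighbors. No letter of that transversal can be the most plausible one, so all of them are impossible.

Bollobás [9] shows that, for some $h>0$ and all large even $m$, there is a $3$-regular graph on $m$ vertices in which at least $h|U|$ edges leave each $U$ with $|U|\le m/2$. Such a graph is an $h/3$-expander.

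**Theorem 4.2 (Exponential compression).** Let $G$ be a $\delta$-expander with $m$ vertices, where $\delta m\ge16$.

- (a) $\theta_G$ has a $\mathsf P$-derivation of length $2^{O(m)}$.
- (b) Every $\mathsf P$-derivation of $\theta_G$ has breadth greater than $2^{\delta m/4-1}$, and hence length greater than $2^{\delta m/4-2}$.
- (c) $\theta_G$ has derivations of size $m^{O(1)}$ in $\mathsf R$ and in $\mathsf P^+$.

*Proof.* See the appendix. ∎

The proof of (b) borrows random restrictions and expansion from the study of resolution [6, 7]. The formula resembles the graph ordering principle of [18]. The ingredient specific to belief revision is a selection function that is cautious on all small subsets of a transversal, although no cautious function could make the same choices.

**Corollary 4.3 (Positive principles cannot replace (RM)).** Extend $\mathsf P$ by all substitution instances of finitely many valid positive formulas. For fixed $\delta>0$ and $\delta$-expanders $G$ with $m$ vertices, derivations of $\theta_G$ in this extension still have length $2^{\Omega(m)}$.

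*Proof.* By Theorem 3.3, each new axiom can be replaced by a substitution instance of one of finitely many $\mathsf P$-derivations. This multiplies length by at most a constant. ∎

## 5 The breadth of derivations

**Theorem 5.1 (Upper bounds).** Let $\theta$ have $n\ge1$ conditions.

- (a) If $\theta$ is a flat $\mathsf P$-theorem, it has a $\mathsf P$-derivation of breadth at most $(2n+1)2^n$.
- (b) If $\theta$ is flat and valid, it has an $\mathsf R$-derivation of breadth $O(n^3)$.
- (c) If $\theta$ is a theorem of $\mathsf P^+$ or of $\mathsf{CDL}$, flat or not, it has a derivation in that theory of breadth at most $3n+1$.

*Proof.* See the appendix. ∎

In (a) the agent considers all disjunctions of the given conditions, and in (b) the disjunctions of at most three. These parts adapt classical arguments from choice theory [1, 16, 19].

In (c) she considers one new condition, together with its conjunctions with the old ones. This condition mentions her own beliefs and uses them to select the disjunction that matters. It may be a very long formula, so (c) is not a claim about length.

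**Theorem 5.2 (Worst-case breadth).** Let $b_X(n)$ be the least $b$ such that every flat $X$-theorem with at most $n$ conditions has an $X$-derivation of breadth at most $b$. Then
$$b_{\mathsf P}(n)=2^{\Theta(n)},\qquad b_{\mathsf R}(n)=\Theta(n^3),\qquad b_{\mathsf P^+}(n)=\Theta(n),\qquad b_{\mathsf{CDL}}(n)=\Theta(n).$$

*Proof.* See the appendix. ∎

## 6 Justified Conditional Doxastic Logic

We recall the system of [4, §5]. Its terms are $t::=c_\varphi\mid t\cdot t\mid t+t$, where $c_\varphi$ is the *certificate* of $\varphi$. Its formulas use $t:^\psi\varphi$ in place of $B^\psi\varphi$, and $\dot B^\psi\varphi$ abbreviates $c_\varphi:^\psi\varphi$. It has (CL), (MP), the rule (eMN) from $\varphi$ to $\dot B^\psi\varphi$, and the schemes in Table 2.

| | |
|---|---|
| (eCert) | $t:^\psi\varphi\to\dot B^\psi\varphi$ |
| (eK) | $t:^\psi(\varphi\to\chi)\to(s:^\psi\varphi\to(t\cdot s):^\psi\chi)$ |
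| (eSum) | $(t:^\psi\varphi\lor s:^\psi\varphi)\to(t+s):^\psi\varphi$ |
| (eA) | $t:^\psi\varphi\to(\dot B^\chi\varphi\to t:^\chi\varphi)$ |
| (eSucc) | $\dot B^\psi\psi$ |
| (eWCon) | $t:^\psi\bot\to\lnot\psi$ |
| (eKM) | $t:^\psi\bot\to t:^{\psi\land\varphi}\bot$ |
| (eInc) | $t:^{\psi\land\varphi}\chi\to\dot B^\psi(\varphi\to\chi)$ |
| (eComm) | $t:^{\psi\land\varphi}\chi\to t:^{\varphi\land\psi}\chi$ |
| (eRM) | $\lnot\dot B^\psi\lnot\varphi\to(t:^\psi\chi\to t:^{\psi\land\varphi}\chi)$ |
| (ePI) | $t:^\psi\chi\to\dot B^\varphi(t:^\psi\chi)$ |
| (eNI) | $\lnot t:^\psi\chi\to\dot B^\varphi(\lnot t:^\psi\chi)$ |

*Table 2: The modal schemes of $\mathsf{JCDL}$ [4].*

The *trivial realization* $\dot\theta$ replaces each $B$ in $\theta$ by $\dot B$. The *forgetful projection* replaces each term by $B$. The trivial realization (eCM) of (CM) is derivable in $\mathsf{JCDL}$ [4, Theorem 5.11].

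**Definition 6.1 ($X$-reasons).** Let $X$ be one of the four theories. Its *explicit axioms* are the $\mathsf{JCDL}$-axioms, with (eCM) in place of (eRM) if $X$ is cautious, and without (ePI) and (eNI) if $X$ is not introspective.

An *$X$-term* is built by $\cdot$ from certificates $c_\alpha$, where each $\alpha$ is an explicit axiom preceded by zero or more operators $\dot B^\eta$. Its *breadth* is the number of distinct conditions displayed by the instances of (eKM), (eInc), (eComm), (eCM), and (eRM) among these axioms. An *$X$-reason for* $\theta$ is an $X$-term $t$ with $\vdash_{\mathsf{JCDL}}t:^\top\dot\theta$.

The $\mathsf{CDL}$-terms are the "logical terms" of the Internalization Theorem [4, Theorem 5.6]. In counting subterms, we treat certificates as atoms.

**Theorem 6.2 (Length and breadth of reasons).**

- (a) For each $X$-theorem $\theta$, the least breadth of an $X$-reason for $\theta$ equals the least breadth of an $X$-derivation of $\theta$.
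- (b) For $G$ as in Theorem 4.2, every $\mathsf P$-reason for $\theta_G$ contains more than $2^{\delta m/4-2}$ distinct certificates, while some $\mathsf R$-reason for $\theta_G$ has $m^{O(1)}$ distinct subterms.

*Proof.* See the appendix. ∎

## 7 Conclusion

Rational Monotonicity and Negative Introspection both let an agent argue from what she does not believe. Positive theorems never require such arguments, but an agent confined to $\mathsf P$ may need exponentially longer reasons for them. Even with Rational Monotonicity, introspection lowers the worst-case number of revisions she must compare from cubic to linear.

Our short $\mathsf P^+$-derivation uses both introspection schemes, and our lower bound allows neither. We leave open the breadth of $\mathsf P$ extended by (PI) alone.

## A Technical results

### A.1 Results for upper bounds on breadth

Fix a theory $X$ and a formula $\theta$ with conditions $\psi_1,\dots,\psi_n$. If $X$ is not introspective, assume that $\theta$ is flat. Call a formula *eligible* if its letters occur in $\theta$ and, when $X$ is not introspective, it is propositional.

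Let $\mathcal C$ be a set of eligible formulas, and suppose that $\theta$ has no $X$-derivation $\pi$ with $\mathrm{rev}(\pi)\subseteq\mathcal C$. The formulas that do have such derivations include all tautologies and are closed under (MP) and (MN). Together with $\lnot\theta$, they therefore extend to a maximal classically consistent set $\Delta$.

Let $\Omega$ be the set of valuations of the letters of $\theta$. Write $\hat w$ for the conjunction of literals describing $w\in\Omega$, and let $w_0$ be the valuation with $\hat w_0\in\Delta$. For $\varphi$ over these letters, let $[\varphi]$ be the set of valuations that satisfy $\varphi$ when its maximal belief subformulas take their truth values from $\Delta$. Thus $\varphi\in\Delta$ iff $w_0\in[\varphi]$. Define
$$f(\psi):=\{w\in\Omega\mid B^\psi\lnot\hat w\notin\Delta\}.$$
For eligible $\varphi$ we have
$$B^\psi\varphi\in\Delta\quad\text{iff}\quad f(\psi)\subseteq[\varphi].\tag{1}$$
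To see this, let $\sigma$ be the conjunction of the maximal belief subformulas of $\varphi$, each negated if it is not in $\Delta$. Then $B^\psi\sigma\in\Delta$, either because $\sigma=\top$ or by (PI) and (NI). The formula $\sigma\to(\varphi\leftrightarrow\bigwedge_{w\notin[\varphi]}\lnot\hat w)$ is a tautology, so (K) and (MN) give (1).

For eligible $\psi$, (Succ) now gives $f(\psi)\subseteq[\psi]$. By (WCon), $f(\psi)=\emptyset$ implies $w_0\notin[\psi]$.

**Lemma A.1 (Comparing revisions).** Suppose $[\psi']\subseteq[\psi]$ and $\mathcal C$ contains $\psi$, $\psi'$, $\psi\land\psi'$, and $\psi'\land\psi$. Then:

1. $f(\psi)\cap[\psi']\subseteq f(\psi')$;
2. if $f(\psi)\subseteq[\psi']$, then $f(\psi')\subseteq f(\psi)$;
3. if $X$ is rational and $f(\psi)$ meets $[\psi']$, then $f(\psi')\subseteq f(\psi)$.

*Proof.* Every subset of $\Omega$ is $[\chi]$ for a propositional $\chi$. Let $\xi,\xi\land\eta\in\mathcal C$. By (1), the instance of (Inc) with $[\chi]=f(\xi\land\eta)$ gives $f(\xi)\cap[\eta]\subseteq f(\xi\land\eta)$. The instance of (CM) with $[\chi]=f(\xi)$ gives $f(\xi\land\eta)\subseteq f(\xi)$ whenever $f(\xi)\subseteq[\eta]$. In a rational theory, this last inclusion follows from (RM) if $f(\xi)$ meets $[\eta]$, and from (KM) if $f(\xi)=\emptyset$.

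Taking $(\xi,\eta)=(\psi',\psi)$ yields $f(\psi'\land\psi)=f(\psi')$. By (Comm), $f(\psi\land\psi')=f(\psi')$. Taking $(\xi,\eta)=(\psi,\psi')$ now gives the three claims. ∎

Write $A_j=[\psi_j]$ and $F_j=f(\psi_j)$. For nonempty $J\subseteq\{1,\dots,n\}$, put $\psi_J=\bigvee_{j\in J}\psi_j$ and $A_J=\bigcup_{j\in J}A_j$. Say that $E\subseteq A_J$ *resolves* $J$ if, for every $j\in J$:

- (E1) $E\cap A_j\subseteq F_j$;
- (E2) if $E\subseteq A_j$, then $F_j\subseteq E$;
- (E3) if $X$ is rational and $E$ meets $A_j$, then $F_j\subseteq E$.

**Lemma A.2 (Building a countermodel).** Suppose every nonempty $J$ is resolved. Let $W=\Omega\setminus\bigcup\{A_j\mid F_j=\emptyset\}$. Then $w_0\in W$, and there are total preorders $\le_1,\dots,\le_n$ on $W$ such that
$$\min\nolimits_i(A_j\cap W)\subseteq F_j\quad\text{for all }i,j,\qquad\text{with equality when }i=j.$$
If $X$ is rational, these preorders can be taken identical. With $g=\bigcup_i\min_i$, the formula $\theta$ is false at $w_0$ in $(W,g)$.

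*Proof.* We have $w_0\in W$ by (WCon). Fix a set $E_J$ resolving each $J$.

A *run* starts with $J_0=\{1,\dots,n\}$. As long as $J_k$ and $E_{J_k}$ are nonempty, it chooses a nonempty $D_k\subseteq E_{J_k}$ and sets
$$J_{k+1}=\{j\in J_k\mid D_k\cap A_j=\emptyset\}.$$
Since $J_{k+1}\subsetneq J_k$, the run stops at some $J_\ell$. By (E2), $F_j=\emptyset$ for all $j\in J_\ell$. Conversely, by (E1), an index $j$ with $F_j=\emptyset$ is never removed. Hence every $D_k$ lies in $W$.

Rank $w\in W$ by the least $k$ with $w\in D_k$, or by $\ell$ if there is none. If $j$ is removed at stage $k$, then $A_j$ misses $D_0,\dots,D_{k-1}$, so
$$\min(A_j\cap W)=D_k\cap A_j\subseteq F_j.$$
If $j$ is never removed, then $A_j\cap W=F_j=\emptyset$.

If $X$ is rational, use the run with $D_k=E_{J_k}$. By (E3), it gives equality for every $j$. Otherwise, obtain $\le_i$ by choosing $D_k=E_{J_k}\setminus A_i$ when this is nonempty, and $D_k=E_{J_k}$ when it is not. If $i$ is removed at stage $k$, then $D_k=E_{J_k}\subseteq A_i$, and (E2) gives equality for $i$.

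In both cases, $g(A_j\cap W)=F_j$ for all $j$. Induction using (1) shows that $[\![\varphi]\!]=[\varphi]\cap W$ for every subformula $\varphi$ of $\theta$. Since $w_0\notin[\theta]$, the result follows. ∎

**Proof of Theorem 5.1.** In each case we specify $\mathcal C$ and suppose that $\theta$ has no derivation with $\mathrm{rev}(\pi)\subseteq\mathcal C$. The model of Lemma A.2 is cautious, and it is a plausibility model if $X$ is rational. By soundness, or by validity in case (b), some $J$ must therefore be unresolved. We derive a contradiction.

(a) Let $\mathcal C$ consist of all $\psi_J$, $\psi_J\land\psi_j$, and $\psi_j\land\psi_J$ with $j\in J$. By Lemma A.1, $f(\psi_J)$ resolves $J$, for every $J$.

(b) Let $\mathcal C$ consist of all $\psi_I$, $\psi_I\land\psi_{I'}$, and $\psi_{I'}\land\psi_I$ with $\emptyset\ne I'\subseteq I$ and $|I|\le3$. There are $O(n^3)$ of these. Write $F_I=f(\psi_I)$. For $\emptyset\neq I'\subseteq I$, Lemma A.1 gives
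$$F_I\cap A_{I'}\neq\emptyset\ \Rightarrow\ F_{I'}=F_I\cap A_{I'},\qquad F_I=\emptyset\ \Rightarrow\ F_{I'}=\emptyset.\tag{2}$$

Take any $J$, and let $J^+=\{j\in J\mid F_j\ne\emptyset\}$. If $J^+$ is empty, then $\emptyset$ resolves $J$. Otherwise, for $i,j\in J^+$, let $i\preceq j$ mean that $F_{ij}$ meets $A_i$. This relation is total, since $\emptyset\ne F_{ij}\subseteq A_i\cup A_j$.

For transitivity, suppose $i\preceq j\preceq k$. By (2), if $F_{ijk}$ meets $A_k$ then it meets $A_j$, and if it meets $A_j$ then it meets $A_i$. Being nonempty, it meets $A_i$. By (2) again, so does $F_{ik}$.

Let $J^*$ be the set of $\preceq$-least members of $J^+$, and put $E=\bigcup_{i\in J^*}F_i$. Suppose that $i\in J^*$, $j\in J$, and $F_i$ meets $A_j$. Then $F_{ij}$ meets $A_i$. For $j\in J^+$ this holds because $i\preceq j$, and for $j\notin J^+$ it holds because $F_{ij}$ is nonempty and misses $A_j$, by (2). Hence $F_i=F_{ij}\cap A_i$. It follows that $F_{ij}$ meets $A_j$, and so
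$$F_j=F_{ij}\cap A_j\supseteq F_i\cap A_j.$$
In particular $j\in J^+$ and $j\preceq i$, so $j\in J^*$ and $F_j\subseteq E$.

Thus $E\cap A_j$ is either empty or $F_j$, for each $j\in J$. As $E$ is nonempty, it resolves $J$.

(c) List the belief subformulas of $\theta$ and the formulas $B^{\psi_j}\lnot\hat w$ for $j\le n$ and $w\in\Omega$. A *state* is a conjunction that either affirms or negates each formula on this list. A state determines sets $A_j$ and $F_j$ by the definitions above, and so determines which sets are resolved. For each state $\sigma$ with an unresolved set, choose one such set $J(\sigma)$. Put
$$\gamma:=\bigvee_\sigma\bigl(\sigma\land\psi_{J(\sigma)}\bigr),$$
where $\sigma$ ranges over these states. This formula does not depend on $\Delta$.

Let $\mathcal C$ consist of $\gamma$ and all $\psi_j$, $\gamma\land\psi_j$, and $\psi_j\land\gamma$. The set $\Delta$ contains exactly one state $\sigma$, and this state has an unresolved set. Hence $[\gamma]=A_{J(\sigma)}$. But then $f(\gamma)$ resolves $J(\sigma)$ by Lemma A.1. ∎

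**Proof of Theorem 3.3.** The first claim follows from Theorem 5.1(b), or from (CL) if there are no conditions.

For the second, suppose the positive formula $H\to B^{\psi_i}\varphi$ is not a $\mathsf P$-theorem. Choose $\mathcal C$ as in (a) above, so that every $J$ is resolved. Here $H\in\Delta$ and $B^{\psi_i}\varphi\notin\Delta$. In the plausibility model $(W,\le_i)$ of Lemma A.2, every belief subformula of $H$ that belongs to $\Delta$ is true, so $H$ is true. But $B^{\psi_i}\varphi$ is false there, since $\min_i(A_i\cap W)=F_i\not\subseteq[\varphi]$. ∎

### A.2 Results for lower bounds

Given a set $W$ of worlds, let $\|\varphi\|$ be the set of those that satisfy $\varphi$ when every $B^\psi\chi$ is read as $\psi\to\chi$. This reading is truth in a one-world plausibility model. Hence $\|\varphi\|=W$ for every theorem $\varphi$ of $\mathsf P$ or $\mathsf R$. The set $\|\varphi\|$ does not depend on any selection function.

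**Lemma A.3 (Local soundness).** Let $(W,g)$ be a selection model. Let $\theta$ be a Boolean combination of flat belief formulas, with $\|\psi\|\ne\emptyset$ for each of its conditions $\psi$. Suppose $\pi$ is a $\mathsf P$-derivation of $\theta$ and $g$ is cautious on
$$\mathcal A_\pi:=\{\|\psi\|\mid\psi\in\mathrm{rev}(\pi)\}.$$
Then $\theta$ is true in $(W,g)$. The same holds if $\pi$ is an $\mathsf R$-derivation and $g$ is rational on $\mathcal A_\pi$.

*Proof.* Define a Boolean valuation $e$ on all formulas by recursion. Letters are false. If $\|\psi\|\neq\emptyset$, then $B^\psi\varphi$ is true iff $g(\|\psi\|)\subseteq\|\varphi\|$. If $\|\psi\|=\emptyset$, then $B^\psi\varphi$ has the value of $\psi\to\varphi$. On $\theta$, this valuation agrees with $(W,g)$. It suffices to show that $e$ satisfies every line of $\pi$.

This is clear for (CL) and (MP). The premise $\varphi$ of an application of (MN) is true under $e$ and has $\|\varphi\|=W$, so its conclusion is true in either case. The two conditions of (Comm) have the same set $\|\cdot\|$ and the same value under $e$, so (Comm) holds.

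For the remaining schemes, use the notation of Table 1. If $\|\psi\|=\emptyset$, then also $\|\psi\land\varphi\|=\emptyset$. All the operators shown in the scheme then act as material implications, and the scheme becomes a tautology.

Suppose that $A=\|\psi\|$ is nonempty, and put $A'=\|\psi\land\varphi\|$. Schemes (K) and (Succ) are immediate. Schemes (KM) and (WCon) hold because $B^\psi\bot$ is false. For (Inc), the consequent is true if $A'=\emptyset$, and otherwise we apply (i). The first antecedent of (CM), and that of (RM), implies that $g(A)$ meets $A'$. So $A'\neq\emptyset$, and we apply (c) or (r). In each use of (i), (c), or (r), both $A$ and $A'$ belong to $\mathcal A_\pi$. ∎

**Proof of Theorem 4.2(b).** Let $W$ be the set of letters of $\theta_G$, where the world $x$ makes only the letter $x$ true. Put $k=\delta m/4$. Since $\delta\le1$, we have $4\le k\le m/4$. Call a set *small* if it has at most $k$ elements. Suppose $\pi$ is a $\mathsf P$-derivation of $\theta_G$ of breadth at most $2^{k-1}$.

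*Choosing a transversal.* A set $A\subseteq W$ that is not small lies in a uniformly random transversal with probability at most $2^{1-|A|}<2^{1-k}$. By the union bound, there is a transversal $T$ such that every member of $\mathcal A_\pi$ contained in $T$ is small. Identify $T$ with $V$.

*Envelopes.* An *envelope* of a small $A\subseteq T$ is a set $U\subseteq T$ with
$$\partial U\subseteq A\subseteq U\quad\text{and}\quad|U|\le m/2.$$
The set $A$ is itself an envelope of $A$. Every envelope satisfies $\delta|U|\le|\partial U|\le k$, and so has at most $m/4$ elements.

Let $A'\subseteq A$ have envelopes $U'$ and $U$, respectively. Then $|U\cup U'|\le m/2$ and $\partial(U\cup U')\subseteq\partial U\cup\partial U'\subseteq A$. So $U\cup U'$ is an envelope of $A$. It follows that each small $A$ has a largest envelope $\overline A$, and that $A'\subseteq A$ implies $\overline{A'}\subseteq\overline A$.

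*The selection function.* Define
$$g(A):=\begin{cases}A\setminus T&\text{if }A\not\subseteq T,\\ \partial\overline A&\text{if }A\subseteq T\text{ is small},\\ A&\text{otherwise.}\end{cases}$$
Then $g(A)\subseteq A$. Also $g(A)$ is nonempty for nonempty $A$; in the second case this follows from expansion.

We check (i) and (c) for $A'\subseteq A$ in $\mathcal A_\pi$.

- *Case $A\not\subseteq T$.* We have $g(A)\cap A'=A'\setminus T\subseteq g(A')$. If $g(A)\subseteq A'$, then $A'\setminus T=A\setminus T\neq\emptyset$, so $g(A')=g(A)$.
- *Case $A\subseteq T$.* Both sets are small. A member of $g(A)\cap A'$ lies in $\overline{A'}$ and has a neighbor outside $\overline A\supseteq\overline{A'}$, so it belongs to $g(A')$. If $g(A)\subseteq A'$, then $\overline A$ is an envelope of $A'$. Hence $\overline{A'}=\overline A$ and $g(A')=g(A)$.

By Lemma A.3, $\theta_G$ is true in $(W,g)$.

*The contradiction.* Take $x\in T$ and a conjunct of $L_x$, whose condition has truth set $A=\{x,y_1,y_2,y_3\}$. If $A\not\subseteq T$, then $x\notin A\setminus T=g(A)$. If $A\subseteq T$, then $A$ is small and $\overline A$ contains every neighbor of $x$, so again $x\notin g(A)$. Thus $L_x$ is true for every $x\in T$, and $H_G$ is true. But $g(\{q\})\neq\emptyset$, so $B^q\bot$ is false. ∎

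**Proof of Theorem 5.2.** The upper bounds are Theorem 5.1. The lower bound for $\mathsf P$ follows from Theorem 4.2, since $\theta_G$ has at most $16m+1$ conditions and suitable graphs exist for all large even $m$.

*The lower bound for $\mathsf R$.* For $n\ge4$, consider the following conjunction of instances of the Loop principle [14]:
$$\lambda_n:=\bigwedge_{i,j,k\le n\text{ distinct}}\bigl(B^{p_i}p_j\land B^{p_j}p_k\land B^{p_k}p_i\to B^{p_i}p_k\bigr).$$
It is valid. Indeed, if there are $p_i$-worlds, the antecedent forces the most plausible $p_i$-, $p_j$-, and $p_k$-worlds to have equal rank. Each most plausible $p_i$-world is then a most plausible $p_j$-world, and so satisfies $p_k$. Thus $\lambda_n$ is an $\mathsf R$-theorem with $n$ conditions. We show that any $\mathsf R$-derivation $\pi$ of it has breadth at least $\binom n3/36$.

Let $W$ consist of the edges of the complete graph on $\{1,\dots,n\}$, with $p_i$ true at the edges containing $i$. A set of vertices *covers* $A\subseteq W$ if it meets every edge in $A$.

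Fix a triple $\tau$ of vertices, and call its members $1,2,3$. Define three total preorders on $W$. In each, the edges disjoint from $\tau$ form the first level, the three edges inside $\tau$ come next, and all other edges form the last level. The three middle edges are ordered by
$$31<_1 23<_1 12,\qquad 12<_2 31<_2 23,\qquad 23<_3 12<_3 31 .$$

If $\tau$ covers $A$, let $I(A)=\{i\in\tau\mid\tau\setminus\{i\}\text{ covers }A\}$. Otherwise let $I(A)=\tau$. Call $A$ *tame for* $\tau$ if $I(A)\neq\emptyset$ and $\min_iA$ is the same for all $i\in I(A)$. Sets not covered by $\tau$ are tame. Let $g(A)$ be the common minimum when $A$ is tame, and let $g(A)=A$ otherwise.

If $A'\subseteq A$ are tame, then $I(A)$ meets $I(A')$, because either $I(A)=\tau$ or $I(A)\subseteq I(A')$. So a single preorder computes both $g(A)$ and $g(A')$. Hence $g$ is rational on the tame sets.

Since $n\geq4$, we have $I(\|p_1\|)=\{2,3\}$ and $g(\|p_1\|)=\{12\}$. Similarly, $g(\|p_2\|)=\{23\}$ and $g(\|p_3\|)=\{31\}$. So $\lambda_n$ is false in $(W,g)$. By Lemma A.3, some member of $\mathcal A_\pi$ is not tame for $\tau$.

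It remains to show that a given $A$ fails to be tame for at most $36$ triples. There are at most $8$ inclusion-minimal covers of $A$ with at most three vertices. To find them all, start from $\emptyset$ and branch at most three times on the two ends of an uncovered edge. We claim that if $A$ is not tame for $\tau$, then $\tau$ is a union of one or two such covers. This allows at most $8+\binom82=36$ triples.

If $I(A)=\emptyset$, then $\tau$ is itself a minimal cover. Otherwise, by cyclic symmetry, we may assume that $2,3\in I(A)$ and $\min_2A\ne\min_3A$. Then $A$ contains $23$ and at least one of $12$ and $31$. Choose minimal covers $C\subseteq\{1,3\}$ and $C'\subseteq\{1,2\}$. The edge $23$ forces $3\in C$ and $2\in C'$. If $12\in A$ then $1\in C$, and if $31\in A$ then $1\in C'$. So $\tau=C\cup C'$, as claimed.

*The lower bound for $\mathsf P^+$ and $\mathsf{CDL}$.* The formula
$$\bigwedge_{1\le i<n}\bigl(B^{p_i}q\to B^\top(p_i\to q)\bigr)$$
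has $n$ conditions for $n\geq 2$, and it is a $\mathsf P$-theorem by (LE) and (Inc). Suppose some $p_i$ is missing from $\mathrm{rev}(\pi)$ for a derivation $\pi$ of it.

Take two worlds $u,v$ satisfying every $p_j$, with $q$ true only at $u$. Interpret $B^\psi\varphi$ as $[\![\psi]\!]\subseteq[\![\varphi]\!]$, except when $\psi$ is the formula $p_i$, in which case interpret it as $u\in[\![\varphi]\!]$. All axioms other than revision axioms hold at both worlds, as do the revision axioms that do not display $p_i$. Both rules preserve this property. Yet the $i$th conjunct is false. Hence every derivation has breadth at least $n-1$. ∎

### A.3 Results for upper bounds on length

**Proof of Theorem 4.2(a).** Fix a transversal $T$, put $\gamma=\bigvee T$, and assume $L_x$ for all $x\in T$. For $x\in T$, let $\xi$ be the condition in $L_x$ whose letters all lie in $T$. From $B^\xi\lnot x$, (LE) gives $B^{\gamma\land\xi}\lnot x$, and (Inc) gives $B^\gamma(\xi\to\lnot x)$. As $x$ implies $\xi$, we obtain $B^\gamma\lnot x$.

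This holds for every $x\in T$, so (Succ) gives $B^\gamma\bot$. Then (KM) and (LE) give $B^q\bot$. A case distinction over the $2^{m-1}$ transversals derives $\theta_G$ in $2^{O(m)}$ lines. ∎

**Proof of Theorem 4.2(c).** *The derivation in $\mathsf R$.* Write $a\sqsubset b$ for $B^{a\lor b}\lnot b$. In a plausibility model, this says that either there is no $b$-world or some $a$-world is strictly more plausible than every $b$-world. The following flat formulas are therefore valid:
$$\begin{aligned}
&\text{(T)}&&(a\sqsubset b)\land(b\sqsubset c)\to(a\sqsubset c),\\
&\text{(D)}&&B^{d\lor a\lor b\lor c}\lnot d\to(a\sqsubset d)\lor(b\sqsubset d)\lor(c\sqsubset d),\\
&\text{(I)}&&(a\sqsubset a)\to B^a\bot,\\
&\text{(Z)}&&(a\sqsubset b)\land B^a\bot\to B^b\bot .
\end{aligned}$$
By Theorem 3.3, they have fixed $\mathsf R$-derivations. Substitute letters of $\theta_G$ into these in all $O(m^4)$ ways. The rest of the derivation is classical.

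Put $O_x:=L_x\land\lnot B^x\bot$, and assume $H_G$. If $O_x$ holds, choose at each neighboring vertex a letter $y$ satisfying $L_y$. Applying (D) to the corresponding conjunct of $L_x$, and then (Z), we get
$$O_x\to\bigvee_y(O_y\land y\sqsubset x).\tag{3}$$

We finish with the usual short proof that a finite strict order has a minimal element (cf. [20]). List the letters as $x_1=q,x_2,\dots,x_s$, and put
$$\mu_k:=\bigvee_{i\le k}\Bigl(O_{x_i}\land\bigwedge_{j\le k}\lnot(O_{x_j}\land x_j\sqsubset x_i)\Bigr).$$
By (I), $O_q$ implies $\mu_1$. Moreover, $\mu_k$ implies $\mu_{k+1}$. A witness $x_i$ remains a witness unless $O_{x_{k+1}}\land x_{k+1}\sqsubset x_i$ holds, and in that case $x_{k+1}$ is a witness by (T) and (I). But $\mu_s$ contradicts (3). So $\lnot O_q$ holds. Since $H_G$ implies $L_q$, we obtain $B^q\bot$.

There are polynomially many steps, each a distinction among polynomially many cases of polynomial size. The derivation therefore has size $m^{O(1)}$.

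*The derivation in $\mathsf P^+$.* Put $\gamma=\bigvee_x(L_x\land x)$, where $x$ ranges over all letters, and assume $H_G$. We derive $B^\gamma\lnot(L_x\land x)$ for each $x$. If $\lnot L_x$ holds, this follows from (NI).

If $L_x$ holds, distinguish the at most eight choices of neighboring letters $y_1,y_2,y_3$ for which $L_{y_1},L_{y_2},L_{y_3}$ hold. Put $\xi=x\lor y_1\lor y_2\lor y_3$. By (PI), these three formulas and $L_x$ are all believed conditional on $\xi$. So (Succ) gives $B^\xi\gamma$. Since $L_x$ gives $B^\xi\lnot x$, (CM) and (Comm) yield $B^{\gamma\land\xi}\lnot x$. By (Inc) we get $B^\gamma\lnot x$, as in part (a).

Combining these conclusions with (Succ) gives $B^\gamma\bot$. By (KM), (Comm), and (Inc), we have $B^q(\gamma\to\bot)$. Finally, $L_q$, (PI), and (Succ) give $B^q\gamma$, and hence $B^q\bot$. There are $O(m)$ cases, each with a derivation of polynomial size. ∎

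### A.4 Results for $\mathsf{JCDL}$

**Proof of Theorem 6.2.** *From derivations to reasons.* We follow [4, Lemma 5.5 and Theorem 5.6], keeping track of the axioms used. Trivial realization turns each $X$-axiom into an explicit axiom with corresponding displayed conditions. The exception is (K), whose realization follows classically from (eK) and (eCert).

Eliminate the applications of (eMN) in order. Given a derivation of $\varphi$ by (MP) from prefixed explicit axioms, prefix every line by $\dot B^\eta$ and justify the former (MP) steps using (eK) and (eCert). This derives $\dot B^\eta\varphi$ without any new revision axiom.

We obtain a derivation of $\dot\theta$ by (MP) alone. Assign $c_\alpha$ to each initial line $\alpha$, and apply $\cdot$ at each (MP) step. By (eMN) and (eK), the resulting term is an $X$-reason for $\theta$. Its breadth is at most that of the original derivation.

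In the $\mathsf R$-derivation of Theorem 4.2(c), all modal reasoning occurs inside instances of four fixed derivations. The conversion thus multiplies its length by at most a constant. Each line contributes at most one subterm, which gives the upper bound in (b).

*From reasons to derivations.* Define
$$S(c_\varphi)=\{\varphi\},\qquad S(t+s)=S(t)\cup S(s),$$
$$S(t\cdot s)=\{\chi\mid(\varphi\to\chi)\in S(t)\text{ for some }\varphi\in S(s)\}.$$
Give the letters arbitrary values, and declare $t:^\psi\varphi$ true iff $\varphi\in S(t)$ and $\psi\to\varphi$ is true. This is a one-world Fitting model in the sense of [4]. It satisfies every scheme in Table 2, and both rules preserve truth in it.

So if $t$ is an $X$-reason for $\theta$, then $\dot\theta\in S(t)$. By induction on $t$, the formula $\dot\theta$ follows by (MP) from the formulas certified at the leaves of $t$. The forgetful projection of each of these is an $X$-axiom or a tautology, preceded by zero or more belief operators. Using (CL), (MP), and (MN), we obtain an $X$-derivation of $\theta$ whose breadth is at most that of $t$. This proves (a).

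Each certificate contributes at most two displayed conditions. The lower bound in (b) therefore follows from (a) and Theorem 4.2(b). ∎
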